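# Near-Linear Hardness of Service Function Chain Placement with Migration and Congestion Costs on Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Shang, Liu and Yang place service function chains (SFCs) so as to minimize the sum of operating, congestion and migration costs. They give a logarithmic guarantee for one time slot and use demand predictions to handle many slots. We show that on directed networks with heterogeneous nodes and function-specific migration prices, the multi-slot problem has no comparable guarantee, even when all demands are known in advance. For each fixed chain length $k\ge2$, no polynomial-time algorithm has ratio $o(|V|^{1-2/(k+1)}/\log^2|V|)$ unless P = NP. This holds on sparse acyclic networks with demands in $\{0,1\}$. We also give a randomized offline algorithm with ratio $O(m^{1-1/(k+2)}\log m)$ for fixed $k$, where $m=|V|+|E|$. Unless NP ⊆ BPP, the best exponent of $m$ is therefore $1-\Theta(1/k)$. For chains of logarithmic length, never migrating is optimal in the worst case up to a polylogarithmic factor, unless P = NP.

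**Index Terms**—service function chain, network congestion, migration cost, hardness of approximation, multistage optimization

## 1 Introduction

A service function chain (SFC) is a sequence of virtual network functions (VNFs) that traffic must visit in order. An operator hosts each VNF on a network point of presence (N-PoP) and routes traffic between consecutive VNFs. As demands change, the operator can relieve congestion by migrating VNFs, at a price that depends on the function being moved.

Shang, Liu and Yang [1] combine these concerns in one objective. Each time slot is charged its operating cost, its maximum N-PoP congestion and its maximum link congestion. Each migration is charged as well. For one slot, they state an approximation ratio of $1+d\ln|V|$, where $V$ is the set of N-PoPs and $d$ measures the heterogeneity of the instance. For many slots, they propose the OCPS algorithm, which solves a relaxation on predicted demands and rounds the result. They argue that its cost is bounded relative to the offline optimum when expected migration is a small part of the total.

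Two improvements suggest themselves. One could remove the factor $d$, and one could remove the condition on migration. For one slot and bounded chain length, standard methods do remove $d$. It is thus natural to expect that good predictions and better rounding would give a polylogarithmic ratio over time.

We show that this is impossible in polynomial time unless P = NP, even with perfect predictions. The obstacle comes from a particular feature of the model in [1]. The VNFs of one chain have different migration prices, so they can move on different time scales. In our construction, every additional time scale raises the exponent of the lower bound.

The contributions are as follows, with $m=|V|+|E|$.

- For fixed chain length $k\ge2$, we rule out ratio $o(|V|^{1-2/(k+1)}/\log^2|V|)$ on sparse directed networks, unless P = NP. Two VNFs per chain already give exponent $1/3$.
- For chain length $O(\log|V|)$, we rule out ratio $o(|V|/\log^6|V|)$ under the same assumption. A shortest-path algorithm that never migrates has ratio $O(|V|)$ on these networks.
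- Every slot of our instances has $d\le|V|$, measured on its active SFCs. Hence a dependence on $d$ that is removable for one slot must be nearly linear over many slots, once $k$ is a large constant.
- For fixed $k$, we give a randomized offline algorithm with ratio $O(m^{1-1/(k+2)}\log m)$ on all networks.

Section 2 gives the model and two basic guarantees. Section 3 proves the lower bound, and Section 4 presents the algorithm. Section 5 discusses related work, and Section 6 concludes.

## 2 SFC Placement and Its Basic Guarantees

### 2.1 Optimization Model

We use the model of [1, Section 3.1], written in terms of placements. Table 1 lists the input, which consists of explicitly listed rational numbers.

**TABLE 1: Notations**

| Notation | Definition |
|---|---|
| $V,\ E$ | N-PoPs and directed links |
| $M^v,\ N^e$ | capacity of N-PoP $v$, bandwidth of link $e$ |
| $\lambda^v,\ \mu^e$ | congestion weights |
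| $\beta,\ \gamma$ | prices of N-PoP and link congestion |
| $R,\ k$ | set of SFCs, maximum number of VNFs per SFC |
| $l_r(t)\ge0$ | demand of SFC $r$ in slot $t\in[T]$ |
| $\alpha^v_{r,x}$ | unit operating cost of VNF $x$ of $r$ on $v$ |
| $\delta_{r,x}$ | price of moving VNF $x$ of $r$ once |

A *placement* $\sigma$ of an SFC assigns an N-PoP $\sigma_x$ to each VNF $x$. A *deployment* adds a splittable unit flow $f_x\in[0,1]^E$ from $\sigma_x$ to $\sigma_{x+1}$ for each consecutive pair of VNFs. A placement is *feasible* if such flows exist. A deployment has unit operating cost $\alpha_r(\sigma)=\sum_x\alpha_{r,x}^{\sigma_x}$ and load vector $g$ given by

$$g(v)=\frac{\beta\lambda^v}{M^v}\,|\{x:\sigma_x=v\}|,\qquad g(e)=\frac{\gamma\mu^e}{N^e}\sum_x f_x^e .$$

A *schedule* deploys every SFC in every slot. The cost of slot $t$ is

$$\sum_r l_r(t)\alpha_r(\sigma_{r,t})+\max_{v}\sum_r l_r(t)g_{r,t}(v)+\max_e\sum_r l_r(t)g_{r,t}(e).$$

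The total cost is the sum of the slot costs, plus $\delta_{r,x}$ for each move between consecutive slots. Our $\delta_{r,x}$ absorbs the factor 2 from the $\ell_1$ norm in [1]. The first placement is free. We write OPT for the minimum total cost.

For one slot, the heterogeneity parameter of [1] is

$$d=\max\Big\{\frac{\alpha_{\max}l_{\max}}{|R|k\,\alpha_{\min}l_{\min}},\ \frac{2\lambda_{\max}l_{\max}M_{\max}}{\lambda_{\min}l_{\min}M_{\min}},\ \frac{3\mu_{\max}l_{\max}N_{\max}}{\mu_{\min}l_{\min}N_{\min}},\ \mathrm e^2\Big\}.$$

We evaluate it on the *active* SFCs, meaning those with positive demand in that slot.

### 2.2 Two Baselines

**Proposition 1.** *(a) For arbitrary chain length, a schedule with no migration and cost at most $m\cdot\mathrm{OPT}$ can be found in polynomial time.*

*(b) For fixed $k$ and $T=1$, there is a randomized polynomial-time $O(\log m)$-approximation, with no dependence on $d$.*

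We use a standard estimate and a standard relaxation.

**Lemma 1.** *Let $X_1,X_2,\dots$ be finitely many independent random vectors in $[0,b]^n$. If every coordinate of $\sum_j\mathbb EX_j$ is at most $a$, then $\mathbb E\|\sum_jX_j\|_\infty\le 2a+b\ln n$.*

*Proof.* Assume $b>0$. Since $\mathrm e^x\le1+2x$ on $[0,1]$, each coordinate $X$ of the sum satisfies $\mathbb E\,\mathrm e^{X/b}\le \mathrm e^{2a/b}$. Sum over the coordinates and apply Jensen's inequality. □

The *configuration LP* has the following variables for each $r$ and $t$:

- a distribution $\nu_{r,t}$ on feasible placements;
- for $t>1$, a coupling of $\nu_{r,t-1}$ and $\nu_{r,t}$;
- for each placement $\sigma$, the flows of a deployment of $\sigma$, scaled by $\nu_{r,t}(\sigma)$.

The expected operating cost $A_t$ of slot $t$, the expected loads and the expected migration cost are linear in these variables. A further variable $\Lambda_t$ bounds the expected total load on every N-PoP and link in slot $t$. The LP minimizes the expected migration cost plus $\sum_t(A_t+\Lambda_t)$.

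Its value is at most OPT, and its size is polynomial for fixed $k$. To *sample* a solution, we run the Markov chain defined by the couplings, independently for each SFC, and rescale the flows of the sampled placements.

*Proof of Proposition 1.* (a) Replace both maxima in the slot cost by sums. This multiplies the cost of any schedule by a factor between $1$ and $m$. The new objective is minimized by giving each SFC one fixed deployment that minimizes $\alpha_r(\sigma)+\|g\|_1$. That is a shortest-path problem with one layer per VNF.

(b) Guess $\Theta\in[\mathrm{OPT},2\,\mathrm{OPT}]$. By (a), $O(\log m)$ guesses suffice. Require $l_r\|g\|_\infty\le\Theta$ for every deployment used by the LP. These constraints are linear in the scaled variables, and the optimum satisfies them. By Lemma 1, a sample has expected cost at most $A_1+2(2\Lambda_1+\Theta\ln m)$. Return the cheapest sample over all guesses. □

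## 3 Hardness of SFC Placement with Fluctuating Demands

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Fix integers $k,B\ge2$ and let $K=B^{k+1}$. There is a directed acyclic network with $kK\le|V|\le2kK$ and $|E|\le2|V|$ on which it is NP-hard to approximate OPT within any factor smaller than*

$$\frac{c_0\,B^{k-1}}{k^3\ln^2K}.$$

*This holds with $k$ VNFs per SFC, demands in $\{0,1\}$, equal bandwidths, $\beta=\gamma=\lambda^v=\mu^e=1$, and $d=2K$ in every slot.*

The network is fixed once $k$ and $B$ are chosen. The numbers of SFCs and slots grow with the input.

**Corollary 1.** *Unless P = NP, no polynomial-time algorithm, even one given all future demands, has any of the following ratios on directed networks:*

1. *$o(|V|^{1-2/(k+1)}/\log^2|V|)$ for a fixed chain length $k\ge2$;*
2. *$o(|V|/\log^6|V|)$ for chain length at most $\log_2|V|$;*
3. *$O(d^{1-\varepsilon}\operatorname{polylog}|V|)$ for fixed $\varepsilon\in(0,1)$ and fixed $k\ge2/\varepsilon$, where $d$ is the largest per-slot value.*

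*The same holds for randomized algorithms unless NP ⊆ BPP.*

Throughout this section, put

$$L=k-1,\qquad G=\mathbb Z_B^L,\qquad W=|G|=B^L,\qquad K=B^2W,\qquad P=K/B .$$

The idea is as follows. The first VNF of each SFC is too expensive to move, and its position encodes an *anchor* in $G$. The demands present each active SFC with a *target* in $G$, whose digits change on nested time scales. If the anchor agrees with the target in its first $i$ digits, contention pushes the SFC to an N-PoP of capacity at most $B^{-i}$.

When the anchors are aligned, many SFCs use slow N-PoPs in the same few slots, and the maximum charges for them only once. Otherwise, a schedule must either accept the contention or use the slowest N-PoPs frequently. We show that it is NP-hard to tell these cases apart.

### 3.1 Source Problem

A *2-to-1 game* is a bipartite multigraph on $U\cup U'$ in which every edge $(u,w)$ carries a two-to-one map $\pi:[2n]\to[n]$. A labeling $\psi$ satisfies the edge if $\pi(\psi(w))=\psi(u)$. The *value* is the largest fraction of edges satisfied by a labeling.

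**Fact 1** (2-to-1 Games Theorem [2], [3]). *For every $\eta>0$ there is an $n$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$.*

We may assume that the game is unweighted and that all vertices of $U$ have the same degree. To arrange this, copy each $u$ in proportion to its total edge weight. Give every copy the same large number of edges, in proportion to the weights at $u$. Rounding changes the value by an arbitrarily small constant.

Write $I_\ell^{\le D}(f)$ for the degree-$D$ influence of coordinate $\ell$ on $f$ under the uniform measure. We use two properties from [4, Section 2.2]. First, $\sum_\ell I_\ell^{\le D}(f)\le D$ when $f$ takes values in $[0,1]$. Second, if coordinates are merged in pairs, the degree-$D$ influence of a pair is at most the sum of the degree-$2D$ influences of its members.

**Fact 2** ([4, Theorem 3.1]). *Let $S$ be a symmetric Markov operator on a finite set $\Omega$, with norm at most $\rho<1$ on mean-zero functions. For every $\varepsilon>0$ there are $\theta>0$ and $D$, independent of $n$, with the following property. If $f,f':\Omega^n\to[0,1]$ both have mean $\mu$ and $\min\{I_\ell^{\le D}(f),I_\ell^{\le D}(f')\}<\theta$ for all $\ell$, then*

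$$\langle f,S^{\otimes n}f'\rangle\le\mu^{2/(1+\rho)}+\varepsilon .$$

The bound in [4] is the Gaussian noise stability of a half-line of measure $\mu$. Gaussian hypercontractivity [5] bounds that quantity by $\mu^{2/(1+\rho)}$.

Let $C=\lceil8\ln K\rceil$. We draw a *query* $(w_j,z_j)_{j\in[K]}$, with $z_j\in G^{2n}$, as follows.

1. Choose $u\in U$ and $y^1,\dots,y^C\in G^n$ uniformly and independently.
2. Independently for each $j$, choose a uniform edge $(u,w_j)$, with map $\pi_j$. Also choose a uniform map $\iota_j:[2n]\to[C]$ among those that are injective on each fiber of $\pi_j$.
3. Set $z_j(\ell)=y^{\iota_j(\ell)}(\pi_j(\ell))$.

**Lemma 2.** *There is an $\eta>0$, depending only on $k$ and $B$, such that the following hold.*

*(a) If $\psi$ satisfies at least a $1-\eta$ fraction of the edges, the expected number of distinct elements among $z_j(\psi(w_j))$, $j\in[K]$, is at most $C+1$.*

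*(b) If the value is at most $\eta$, then for $j\ne j'$ and all families $f_w,f'_w:G^{2n}\to[0,1]$ of functions with mean $1/W$,*

$$\mathbb E\big[f_{w_j}(z_j)f'_{w_{j'}}(z_{j'})\big]\le4/W^2 .$$

*Proof.* (a) Every satisfied edge gives one of $y^1(\psi(u)),\dots,y^C(\psi(u))$. If $\eta\le1/K$, the expected number of unsatisfied edges in the query is at most 1.

(b) Fix the two edges, and view $z_j$ and $z_{j'}$ as elements of $(G^2)^n$ by merging each fiber. The $n$ pairs of corresponding coordinates are independent and identically distributed. Their law is exchangeable with uniform marginals, so it defines a symmetric Markov operator $S$ on $G^2$. This operator depends only on $G$ and $C$.

Condition on the indices that $\iota_j$ and $\iota_{j'}$ assign to corresponding fibers. Both marginals remain uniform, and they are independent if the two index pairs are disjoint. The pairs meet with probability at most $\rho=4/C$. Hence $S$ has norm at most $\rho$ on mean-zero functions. Moreover,

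$$W^{-2/(1+\rho)}\le W^{-2+2\rho}\le \mathrm e/W^2 .$$

Take $\theta$ and $D$ from Fact 2 with $\varepsilon=1/(2W^2)$. Let $\mathcal L(w)$ contain the labels whose degree-$2D$ influence on $f_w$ or on $f'_w$ is at least $\theta/2$. Then $|\mathcal L(w)|\le8D/\theta$. Call the pair of edges *exceptional* if $\pi_j(\mathcal L(w_j))$ meets $\pi_{j'}(\mathcal L(w_{j'}))$. For every other pair, Fact 2 bounds the conditional expectation by $(\mathrm e+\frac12)/W^2$.

Label each $w$ with a random element of its list. Label each $u$ by projecting a random element of the list at a random incident edge. Use arbitrary labels when a list is empty. In expectation, this satisfies at least a fraction $\Pr[\text{exceptional}]\,(\theta/8D)^2$ of the edges. So if $\eta\le(\theta/8D)^2/(2W^2)$, exceptional pairs have probability at most $1/(2W^2)$. The claim follows because $\mathrm e+1<4$. □

### 3.2 Construction of the Instance

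**Network.** For $a\in G$, put $a_{L+1}=a_L$. There are three kinds of N-PoPs.

- *Track nodes* $(i,a)$, for $0\le i<L$ and $a\in G$, have capacity $B^2$.
- *Switches* $[i,b]$, for $i\in[L]$ and $b\in\mathbb Z_B$, have capacity 1.
- *Hubs* $(i,b,p)$, for $i\in[L+1]$, $b\in\mathbb Z_B$ and $p\in[P]$, have capacity $B^{-(i-1)}$. We call $i$ the *level*. Each level has $K$ hubs.

Track node $(i-1,a)$ links to switch $[i,a_i]$, and also to $(i,a)$ if $i<L$. Switch $[i,b]$ links to all hubs $(i,b,p)$. Switch $[L,b]$ also links to all hubs $(L+1,b,p)$. Hubs have no outgoing links. Every bandwidth is $K$, and $\beta=\gamma=\lambda^v=\mu^e=1$.

**SFCs.** Let $H$ be the set of maps $h:[L+1]\times\mathbb Z_B\to[P]$. There is one SFC for each tuple

$$(j,w,z,h)\in[K]\times U'\times G^{2n}\times H .$$

It has VNFs $0,\dots,L$. Its *own hubs* are the hubs $(i,b,h(i,b))$. Each VNF has a *list* of N-PoPs:

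- For $i<L$, the list of VNF $i$ contains all track nodes $(i,a)$ and the own hubs of level at most $i$.
- The list of VNF $L$ contains exactly the own hubs.

The unit operating cost of a VNF is $1/(kK)$ on its list and $W$ elsewhere. A placement is *listed* if every VNF is on its list.

**Demands.** Let $\omega$ consist of all random choices for a query, together with independent uniform offsets $o_1,\dots,o_K\in G$. It is uniform on a set of polynomial size. Put $Q=LK^2W^2|H|$. The slots are all tuples

$$(\omega;\ c_1,q_1;\ \dots;\ c_L,q_L;\ i^*,p,h'_1,\dots,h'_K)$$

in lexicographic order, where $c_i\in\mathbb Z_B$, $q_i\in[Q]$, $i^*\in[L+1]$, $p\in[P]$ and $h'_j\in H$. The $q_i$ only count repetitions. Write $c=(c_1,\dots,c_L)$ and $q=(q_1,\dots,q_L)$.

In such a slot, the target of position $j$ is $\kappa_j=c+o_j$. If $i^*\le L$, obtain $h_j$ from $h'_j$ by overwriting the entry $(i^*,\kappa_{j,i^*})$ with $p$. If $i^*=L+1$, let $h_j=h'_j$. The $K$ SFCs

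$$r_j=(j,\ w_j,\ z_j+o_j,\ h_j)$$

have demand 1, where $o_j$ is added to every coordinate of $z_j$. All other SFCs have demand 0.

Since $p$ and $h'_j$ are independent and uniform, a uniformly random slot has the following property.

> (★) For each fixed $j$, the map $h_j$ is uniform on $H$ and independent of $(\omega,c,q,i^*)$.

**Migration prices.** For $i\in[L]$, an *$i$-period* is a maximal interval of slots on which the prefix $(\omega,c_1,q_1,\dots,c_i)$ is fixed. Let $T_i$ be its length. Fixing $q_i$ as well divides it into $Q$ intervals called *$i$-rounds*. In every SFC, the migration prices are

$$\delta_0=WT,\qquad \delta_i=\frac{T_i}{K|H|}\quad(i\in[L]).$$

For fixed $k$ and $B$, the whole instance can be written down in polynomial time.

### 3.3 Proof of the Hardness Bound

We first describe the listed placements. Lemmas 4 and 5 then bound the cost in the two cases of Fact 1.

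**Lemma 3.** *The feasible listed placements of $(j,w,z,h)$ correspond to pairs $(a,\chi)\in G\times[L+1]$. Each VNF $i<\chi$ is on track node $(i,a)$, except that VNF $L$ is always on a hub. All remaining VNFs are on the hub $(\chi,a_\chi,h(\chi,a_\chi))$.*

*Proof.* VNF 0 is on some $(0,a)$. Suppose VNF $i-1$ is on $(i-1,a)$. No hub of level below $i$ is reachable from there. The only reachable own hub of level $i$ is $(i,a_i,h(i,a_i))$. The only other reachable node on the list of VNF $i$ is $(i,a)$ if $i<L$, and $(L+1,a_L,h(L+1,a_L))$ if $i=L$. Once a VNF is on a hub, all later VNFs must be on that hub. □

We call $a$ the *anchor* and $\chi$ the *exit level*.

**Lemma 4.** *If the game has value at least $1-\eta$, then $\mathrm{OPT}=O(k^2\ln^2K)\,T$, with an absolute implied constant.*

*Proof.* Let $\psi$ satisfy at least a $1-\eta$ fraction of the edges. We use only listed placements, and give SFC $(j,w,z,h)$ the permanent anchor $z(\psi(w))$.

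During the slots with first coordinate $\omega$, consider the $K|H|$ SFCs $(j,w_j,z_j+o_j,h)$. Each exits at the first digit in which its anchor differs from $\kappa_j$, or at level $L+1$ if there is none. All other SFCs stay where they are, starting from arbitrary exit levels.

Given $\omega$, the position of VNF $i$ depends only on $c_1,\dots,c_i$. It therefore moves only at the start of an $i$-period. At each such start, these moves cost at most $K|H|\delta_i=T_i$. The total migration cost is thus at most $LT$.

The operating cost is 1 per slot. The network is acyclic, so each active SFC puts at most one unit on any link. Link congestion is therefore at most 1.

It remains to bound the N-PoP congestion in a uniformly random slot. Condition on everything except the offsets $o_j$ and the maps $h'_j$. This fixes the exit level $\chi_j$ of $r_j$, because $\chi_j$ is determined by comparing $z_j(\psi(w_j))$ with $c$. The anchors $z_j(\psi(w_j))+o_j$ are independent and uniform. By Lemma 1, the expected maximum congestion on track nodes is at most $(2B^2+\ln W)/B^2\le2+\ln K$.

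The entry of $h_j$ used by $r_j$ has not been overwritten. Indeed, either $\chi_j=L+1$, or the anchor differs from the target in digit $\chi_j$. So the active SFCs use independent uniform hubs within their exit levels. Each puts at most $L$ VNFs on its hub. By Lemma 1, if level $i$ is used, its expected maximum congestion is at most $LB^{i-1}(2+\ln K)$.

Level $i$ is used only if some $z_j(\psi(w_j))$ agrees with $c$ in its first $i-1$ digits. Since $c$ is uniform and independent of the query, Lemma 2(a) bounds this probability by $(C+1)B^{-(i-1)}$. Summing over the levels, the average N-PoP congestion is at most

$$(2+\ln K)\big(1+L(L+1)(C+1)\big)=O(k^2\ln^2K).\qquad\square$$

**Lemma 5.** *If the game has value at most $\eta$, then $\mathrm{OPT}\ge\big(\frac{W}{5k}-1\big)T$.*

*Proof.* Fix a schedule. We may assume that it costs less than $WT$, so no VNF 0 ever moves. Define the anchor of an SFC to be $a$ if its VNF 0 is on $(0,a)$, and $0\in G$ otherwise. Say that VNF $i$ *has exited* when it is on a hub of level at most $i$. In a listed placement, this means $\chi\le i$.

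*Step 1: Migration within a round is rare.* Call a slot *calm* if, for every $i\in[L]$, no VNF of index $i$ moves between two slots of the $i$-round containing it. There are fewer than $WT/\delta_i$ moves of index $i$. Each affects at most one $i$-round, which has $T_i/Q$ slots. The fraction of slots that are not calm is therefore at most

$$\frac{LWK|H|}{Q}=\frac1{KW}.\tag{1}$$

*Step 2: A telescoping identity.* Choose a slot and a position $j$ uniformly and independently. For $0\le i\le L$, define two events.

- $\mathcal A_i$: the anchor of $r_j$ agrees with $\kappa_j$ in its first $i$ digits.
- $\mathcal D_i$: for every $i'\in[i]$, VNF $i'$ of $r_j$ has not exited in the first slot of the current $i'$-round.

The second event is well defined even if $r_j$ is idle in those first slots. Put $\varphi_i=B^i\Pr[\mathcal A_i\cap\mathcal D_i]$, so that $\varphi_0=1$.

Condition on $j$, $h_j$ and $(\omega,c_1,q_1,\dots,c_{i-1},q_{i-1})$. This determines $r_j$, $\mathcal A_{i-1}$ and $\mathcal D_{i-1}$. By (★), the digit $c_i$ is still uniform. Hence $\Pr[\mathcal A_i\cap\mathcal D_{i-1}]=B^{-i}\varphi_{i-1}$.

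Define $\mathcal F_i=(\mathcal A_i\cap\mathcal D_{i-1})\setminus\mathcal D_i$ for $i\in[L]$, and $\mathcal F_{L+1}=\mathcal A_L\cap\mathcal D_L$. Then

$$\Pr[\mathcal F_i]=B^{-i}(\varphi_{i-1}-\varphi_i)\quad(i\in[L]),\qquad \Pr[\mathcal F_{L+1}]=\varphi_L/W.\tag{2}$$

In particular, $0\le\varphi_L\le1$. All these events are functions of $(j,h_j,\omega,c,q)$, so by (★) they are independent of $i^*$.

*Step 3: The cost of a calm slot.* Let $J_i$ be the number of positions $j$ for which $\mathcal F_i$ holds in the slot. Define

$$\Xi=\begin{cases}B^{i^*-2}J_{i^*}&\text{if } i^*\le L,\\ W\cdot\mathbf 1[J_{L+1}\ge1]&\text{if } i^*=L+1.\end{cases}$$

We claim that a calm slot costs at least $\Xi$. In a calm slot, the positions used to define $\mathcal D_i$ are the current positions.

Suppose $i^*=i\le L$, and let $r_j$ be counted by $J_i$. If its placement is not listed, it pays operating cost at least $W\ge B^{i-2}$. If its placement is listed, its exit level is $i$ and digit $i$ of its anchor is $\kappa_{j,i}$. It then uses the hub

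$$(i,\ \kappa_{j,i},\ h_j(i,\kappa_{j,i}))=(i,\ \kappa_{j,i},\ p).$$

There are only $B$ hubs of the form $(i,b,p)$, each of capacity $B^{-(i-1)}$. The maximum congestion is thus at least $B^{i-2}$ times the number of these listed SFCs. Adding the operating cost gives at least $B^{i-2}J_i$.

Suppose $i^*=L+1$. An SFC counted by $J_{L+1}$ either is not listed and pays at least $W$, or uses a hub of capacity $1/W$. This proves the claim.

*Step 4: The mean of $\Xi$.* For $i\in[L]$, equation (2) gives

$$\mathbb E[\Xi\mid i^*=i]=B^{i-2}\,K\,B^{-i}(\varphi_{i-1}-\varphi_i)=W(\varphi_{i-1}-\varphi_i).\tag{3}$$

Now condition on $i^*=L+1$. By (2), $\mathbb EJ_{L+1}=B^2\varphi_L$. The pairs $(o_j,h_j)$ are uniform, mutually independent, and independent of $c$ and the query. For fixed $c$, define

$$f_{j,w}(z)=\Pr_{o,h}\big[\text{the anchor of }(j,w,z+o,h)\text{ is }c+o\big].$$

For uniform $z$, the string $z+o$ is independent of $o$. So $f_{j,w}$ has mean $1/W$. By Lemma 2(b), the event $\mathcal A_L$ holds for two given distinct positions with probability at most $4/W^2$. Therefore

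$$\mathbb EJ_{L+1}^2\le\frac KW+\frac{4K^2}{W^2}\le5B^4 .$$

The Cauchy–Schwarz inequality gives $\Pr[J_{L+1}\ge1]\ge\varphi_L^2/5$. Combine this with (3) and average over the $k$ values of $i^*$:

$$\mathbb E\,\Xi\ \ge\ \frac Wk\Big(1-\varphi_L+\frac{\varphi_L^2}{5}\Big)\ \ge\ \frac W{5k}.$$

Finally, $\Xi\le KW$ in every slot. By (1), slots that are not calm contribute at most 1 to $\mathbb E\,\Xi$. The average slot cost is thus at least $W/(5k)-1$. □

*Proof of Theorem 1.* Apply Fact 1 with the $\eta$ of Lemma 2. If $W\ge10k$, Lemmas 4 and 5 give a gap of $\Omega(W/(k^3\ln^2K))$. If $W<10k$, the claimed factor is below 1 for small $c_0$, and there is nothing to prove.

The network has $LW+LB+kK$ nodes and $(2L-1)W+kK$ links, which gives the stated size bounds. Each slot has $K$ active SFCs of unit demand. The four terms defining $d$ are $W$, $2K$, $3$ and $\mathrm e^2$, so $d=2K$. □

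*Proof of Corollary 1.* For parts 1 and 3, fix $k$ and choose $B$ large. Both $|V|$ and $d$ are $\Theta(K)$, and $B^{k-1}=K^{1-2/(k+1)}$. For part 2, take $B=2$ and choose $k$ large. Then $k\le\log_2|V|$ and $B^{k-1}\ge|V|/(8k)$.

In each case, the assumed ratio falls below any prescribed constant fraction of the gap on some fixed network. For randomized algorithms, Markov's inequality then gives a bounded-error test. □

## 4 Approximation for Chains of Bounded Length

We now show that for fixed $k$ the exponent stays below 1.

### 4.1 Fallback Rounding Algorithm

A sample of the configuration LP may contain rare deployments with very large loads. Repairing them only when they cause trouble could require many migrations. We instead replace placements by a rule that does not depend on time.

The *score* $s_r(\sigma)$ of a feasible placement is the minimum of $\alpha_r(\sigma)+\|g\|_\infty$ over its deployments. It is computable by linear programming. Let $s_r^*=\min_\sigma s_r(\sigma)$ and $\tau=m^{1/(k+2)}$.

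Sort the VNFs of $r$ by nonincreasing migration price. Let $\sigma^{(i)}$ be a feasible placement of minimum score among those that agree with $\sigma$ on the first $i$ VNFs in this order. Break ties by a fixed order on placements. Then

$$s_r^*=s_r(\sigma^{(0)})\le s_r(\sigma^{(1)})\le\dots\le s_r(\sigma).$$

Call $i$ a *jump* if $s_r(\sigma^{(i+1)})>\tau s_r(\sigma^{(i)})$. Define $\Phi_r(\sigma)=\sigma^{(i)}$ for the first jump $i$. If there is no jump, define $\Phi_r(\sigma)=\sigma$.

**Algorithm 1: Fallback Rounding**

1. Solve and sample the configuration LP. Let $\sigma_{r,t}$ and $g_{r,t}$ be the sampled placements and load vectors.
2. For each $r$ and $t$, put $\zeta_{r,t}=\alpha_r(\sigma_{r,t})+\|g_{r,t}\|_\infty$.
3. If $s_r(\Phi_r(\sigma_{r,t}))\le\zeta_{r,t}/\tau$, let $r$ *fall back* in slot $t$: deploy $\Phi_r(\sigma_{r,t})$ with flows attaining its score.
4. Otherwise, keep the sampled deployment.

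### 4.2 Proof of the Approximation Ratio

**Theorem 2.** *For fixed $k$, given all demands, Algorithm 1 runs in polynomial time and has expected cost $O(k+m^{1-1/(k+2)}\log m)\cdot\mathrm{OPT}$.*

**Lemma 6.** *If $r$ does not fall back in slot $t$, then $\Phi_r(\sigma_{r,t})=\sigma_{r,t}$ and $\zeta_{r,t}\le\tau^{k+1}s_r^*$.*

*Proof.* A jump would give $s_r(\Phi_r(\sigma_{r,t}))<s_r(\sigma_{r,t})/\tau\le\zeta_{r,t}/\tau$, causing a fallback. So there is no jump, and $s_r(\sigma_{r,t})\le\tau^ks_r^*$. The failed test in Step 3 gives $\zeta_{r,t}<\tau s_r(\sigma_{r,t})$. □

**Lemma 7.** *The migration cost of Algorithm 1 is at most $k$ times that of the sample.*

*Proof.* By Lemma 6, the algorithm always uses the placement $\Phi_r(\sigma_{r,t})$. Suppose consecutive sampled placements $\sigma$ and $\sigma'$ first differ at VNF $i+1$ in the sorted order. Let $\delta$ be its price. The sample pays at least $\delta$.

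We have $\sigma^{(i')}=\sigma'^{(i')}$ for all $i'\le i$. If there is a jump below $i$, then $\Phi_r(\sigma)=\Phi_r(\sigma')$. Otherwise, both images keep the first $i$ VNFs in their common positions. The remaining VNFs cost at most $k\delta$ to move. □

*Proof of Theorem 2.* Let $\mathrm{OPT}_t$ be the cost of slot $t$ in an optimal schedule. Then $l_r(t)s_r^*\le\mathrm{OPT}_t$ for every $r$.

First consider the SFCs that do not fall back, and count the others as having load zero. The demand-weighted load vectors are independent across SFCs. By Lemma 6, their entries are at most $\tau^{k+1}\mathrm{OPT}_t$. Their expected sum is at most $\Lambda_t$ in every coordinate. By Lemma 1, the expected slot cost of these SFCs is at most

$$A_t+4\Lambda_t+2\tau^{k+1}\mathrm{OPT}_t\ln m .$$

An SFC that falls back adds at most $2l_r(t)\zeta_{r,t}/\tau$ to the slot cost. Since $\|g\|_\infty\le\|g\|_1$, we have $\mathbb E\sum_rl_r(t)\zeta_{r,t}\le A_t+m\Lambda_t$. The fallbacks therefore add at most $2(A_t+m\Lambda_t)/\tau$ in expectation.

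Sum over $t$, apply Lemma 7, and recall that the LP value is at most OPT. The expected total cost is $O(k+m/\tau+\tau^{k+1}\ln m)\cdot\mathrm{OPT}$. Finally, $m/\tau=\tau^{k+1}=m^{1-1/(k+2)}$. □

## 5 Related Work

The model and the question come from Shang, Liu and Yang [1]. Our lower bound does not contradict their single-slot formula $1+d\ln|V|$ or their conditional statement about OCPS. It limits what any polynomial-time successor can guarantee without that condition.

For static problems, Raghavan and Thompson [6] introduce randomized rounding for congestion. Chuzhoy et al. [7] prove $\Omega(\log|V|/\log\log|V|)$ hardness for unsplittable routing in directed graphs, under an assumption stronger than P ≠ NP. Rost and Schmid apply randomized rounding to service chains [8] and show that feasibility is NP-complete for general virtual network embedding [9]. Lukovszki and Schmid [10] prove hardness for admitting service chains under hard capacities. The hardness in [9] and [10] arises from feasibility or admission. In our instances, every SFC is served and feasibility is trivial. Proposition 1(b) is a routine combination of randomized rounding with the pruning of Lenstra, Shmoys and Tardos [11].

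For problems over time, the closest result we know is by Gupta, Talwar and Wieder [12]. They prove $n^{1-\varepsilon}$ hardness for offline multistage perfect matching, where edge costs change and a solution is a matching of the whole graph. Here the network and all prices are fixed, and bounded-length chains interact only through the maximum load. Feuerstein et al. [13] study the related objective of summing makespans over scenarios, and prove constant-factor hardness on two machines. We know of no earlier polynomial inapproximability bound for the model of [1].

Lemma 2 adapts established methods. It rests on the 2-to-1 Games Theorem [2], [3] and on the inequality of Dinur, Mossel and Regev [4], which builds on the invariance principle [14]. Merging coordinates and decoding influential labels follow [4]. The use of correlation about $1/\log W$ over an alphabet of size $W$ follows Khot et al. [15]. Our additions are the nested time scales, the network and telescoping argument that turn this gap into congestion, and the fallback rule.

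## 6 Conclusion and Future Work

For fixed chain length $k$, one slot of SFC placement has a logarithmic approximation. Over many slots on directed networks, the best exponent of $m$ achievable in randomized polynomial time lies between $1-2/(k+1)$ and $1-1/(k+2)$, unless NP ⊆ BPP. The lower bound holds with perfect predictions.

The construction uses directed links, idle SFCs, heterogeneous N-PoPs, a long horizon and widely separated migration prices. It does not settle the problem on symmetric networks or with equal migration prices. The exact exponent for each $k$ also remains open.

## References

[1] X. Shang, Z. Liu, and Y. Yang, "Online service function chain placement for cost-effectiveness and network congestion control," *IEEE Transactions on Computers*, vol. 71, no. 1, 2022.

[2] I. Dinur, S. Khot, G. Kindler, D. Minzer, and M. Safra, "Towards a proof of the 2-to-1 games conjecture?" in *ACM STOC*, 2018.

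[3] S. Khot, D. Minzer, and M. Safra, "Pseudorandom sets in Grassmann graph have near-perfect expansion," *Annals of Mathematics*, vol. 198, no. 1, 2023.

[4] I. Dinur, E. Mossel, and O. Regev, "Conditional hardness for approximate coloring," *SIAM Journal on Computing*, vol. 39, no. 3, 2009. Numbering follows arXiv:cs/0504062.

[5] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014, ch. 11.

[6] P. Raghavan and C. D. Thompson, "Randomized rounding: A technique for provably good algorithms and algorithmic proofs," *Combinatorica*, vol. 7, no. 4, 1987.

[7] J. Chuzhoy, V. Guruswami, S. Khanna, and K. Talwar, "Hardness of routing with congestion in directed graphs," in *ACM STOC*, 2007.

[8] M. Rost and S. Schmid, "Service chain and virtual network embeddings: Approximations using randomized rounding," arXiv:1604.02180, 2016.

[9] M. Rost and S. Schmid, "NP-completeness and inapproximability of the virtual network embedding problem and its variants," arXiv:1801.03162, 2018.

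[10] T. Lukovszki and S. Schmid, "Online admission control and embedding of service chains," in *SIROCCO*, 2015.

[11] J. K. Lenstra, D. B. Shmoys, and É. Tardos, "Approximation algorithms for scheduling unrelated parallel machines," *Mathematical Programming*, vol. 46, 1990.

[12] A. Gupta, K. Talwar, and U. Wieder, "Changing bases: Multistage optimization for matroids and matchings," in *ICALP*, 2014.

[13] E. Feuerstein, A. Marchetti-Spaccamela, F. Schalekamp, R. Sitters, S. van der Ster, L. Stougie, and A. van Zuylen, "Scheduling over scenarios on two machines," arXiv:1404.4766, 2014.

[14] E. Mossel, R. O'Donnell, and K. Oleszkiewicz, "Noise stability of functions with low influences: Invariance and optimality," *Annals of Mathematics*, vol. 171, no. 1, 2010.

[15] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell, "Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?" *SIAM Journal on Computing*, vol. 37, no. 1, 2007.
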